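\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Constrained Online Optimization: Deterministic Methods Need About $\min\{N,n^2\}$ Evaluations of the Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constraint Evaluations in Online Optimization}
\institute{}
\maketitle

\begin{abstract}
We study online minimization of $N$ convex Lipschitz functionals in dimension $n$ under a convex Lipschitz constraint given by a first-order oracle. The average regret and the violation of the constraint at every decision must be of order $N^{-1/2}$. For deterministic methods on the Euclidean ball, the $\ell_p$-balls with $1\le p\le2$ and the simplex, we prove that the optimal number of evaluations of the constraint is $\min\{N,n^2\}$, up to logarithmic factors. The offline problem needs only $O(n\ln N)$ evaluations. The lower bound shows that evaluating the constraint at every step, as Mirror Descent does, is nearly optimal already in dimension $\sqrt N$. For smaller dimensions and any bounded prox-structure we construct a method with $O(n^2\ln N)$ evaluations in total and with the regret of Mirror Descent, up to an absolute constant.
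\end{abstract}

\section{Introduction}
In constrained online optimization one chooses decisions $x^1,\dots,x^N$ in a convex set $Q$ of dimension $n$ for the problem
\begin{equation}\label{problem}
\frac1N\sum_{i=1}^N f_i(x)\to\min_{x\in Q},\qquad g(x)\le0,
\end{equation}
and a subgradient of $f_i$ becomes known only after $x^i$ has been chosen. Titov, Stonyakin, Gasnikov and Alkousa \cite{TSGA} solve \eqref{problem} by a switching Mirror Descent. At each step they evaluate $g$. If $g\le\varepsilon$, the current point becomes the next decision, and the step is called productive. Otherwise a non-productive step is made along a subgradient of $g$. For $\varepsilon\sim N^{-1/2}$ they obtain average regret $O(\varepsilon)$, with $O(N)$ steps if the regret is nonnegative and $O(N^2)$ steps in general. They call the first estimate optimal, but prove no lower bound for the constraint oracle.

In \cite{TSGA} the steps are pictured as productive and non-productive days. Each such day begins with an inspection of the constraint, and we ask how many inspections are really needed. A convex combination of points that have passed an inspection needs no new one, so the answer may be far below $N$. If the $f_i$ were known in advance, the center of gravity method would need $O(n\ln N)$ evaluations of $g$ \cite{NY}. One might therefore expect Mirror Descent to lose its optimality as soon as $N\gg n$.

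The true threshold is $n^2$. Let $q_*$ be the least number of evaluations with which a deterministic method on the unit Euclidean ball, for $1$-Lipschitz functionals, guarantees $g(x^i)\le N^{-1/2}$ for all $i$ and average regret at most $C_1N^{-1/2}$. Here $C_1\ge48$ is any fixed constant. For $n,N\ge2$ we prove
\begin{equation}\label{main}
c\min\Big\{N,\frac{n^2}{\ln^2n}\Big\}\ \le\ q_*+1\ \le\ C\min\{N,n^2\}\ln N,
\end{equation}
where $C$ is absolute and $c>0$ depends only on $C_1$.

The closest online methods with a separation or first-order constraint oracle are those of \cite{GK,HA,Mh}. Their bounds on the number of calls are at least linear in $N$. The classical lower bounds \cite{NY} cannot exceed the offline cost $O(n\ln N)$. The recent online lower bounds \cite{Ag,Si,WGKT} concern a linear optimization oracle and allow the dimension to grow with the number of calls. We know of no earlier lower bound for the constraint oracle that is polynomially larger than the offline cost, and of no earlier $O(n^2\ln N)$ upper bound.

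Our lower bound combines two known ideas. The first is the adversary with orthogonal losses \cite{ABRT}, used in \cite{CYLK} against a player who may change the decision only a few times. Here the player moves freely in the convex hull of the checked points. The second is the observation of B\'ar\'any and F\"uredi \cite{BF} that polynomially many deterministic queries leave a gap of nearly $n$ between inner and outer approximations of a convex body. Our method uses centroids and covariances of log-concave measures, as in \cite{BE,BKLLS}, and an integral over a cone, as in \cite{Gu}. Its new feature is an extrapolation which makes the losses pay for the \emph{successful} inspections, although these cut nothing off.

Section 2 fixes the model. Sections 3 and 4 contain the lower bounds, and Sections 5 and 6 the methods. In Section 7 they are compared for the standard prox-structures. The results, all for deterministic methods, are these:
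\begin{itemize}
\item on the Euclidean ball, $q$ evaluations leave an error of order $q^{-1/2}$ until $q$ reaches the order $n^2/\ln^2n$;
\item for $n^6\le N\le e^n$ and large $n$, the lower bound in \eqref{main} improves to $cn^2\ln N/\ln^3n$;
\item the upper bound in \eqref{main} holds for every bounded prox-structure, whatever the sign of the regret.
\end{itemize}

\section{Problem Statement and Some Standard Facts}

Let $(E,\|\cdot\|)$ be an $n$-dimensional normed space with dual norm $\|\cdot\|_*$. Let $Q\subset E$ be compact and convex with non-empty interior (the simplex is considered in its affine hull). The functionals $f_i,g$ are convex and $M$-Lipschitz on $E$, and $g(x)\le0$ for some $x\in Q$.

A method outputs $x^1,\dots,x^N\in Q$ and receives a subgradient $\nabla f_i(x^i)$ after $x^i$. At any moment it may make a \emph{call} at a point $y\in Q$, which returns $g(y)$ and a subgradient $\nabla g(y)$. The call is \emph{non-productive} if $g(y)>\varepsilon$. Other computations are free. The method is \emph{$\varepsilon$-admissible} if $g(x^i)\le\varepsilon$ for all $i$, for every problem and every choice of subgradients. Its accuracy on a problem is the average regret
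$$
\delta=\frac1N\sum_{i=1}^Nf_i(x^i)-\min_{x\in Q,\ g(x)\le0}\frac1N\sum_{i=1}^Nf_i(x).
$$

For the upper bounds we take a distance generating function $d$ which is continuous and $1$-strongly convex on $Q$, with $0\le d\le\Theta_0^2$ on all of $Q$. We call this a \emph{bounded prox-structure}. Strong convexity at a midpoint shows that the diameter of $Q$ is at most $\sqrt8\,\Theta_0\le3\Theta_0$. Put $V(y,x)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$ and $\mathrm{Mirr}_y(a)=\arg\min_{x\in Q}\{\langle a,x\rangle+V(y,x)\}$. For $z=\mathrm{Mirr}_y(a)$ and $x\in Q$ one has (see \cite[Lemma 1]{TSGA})
\begin{equation}\label{md}
\langle a,y-x\rangle\le\tfrac12\|a\|_*^2+V(y,x)-V(z,x).
\end{equation}

Linear images of log-concave distributions are log-concave. We also need the following known facts.

\begin{lemma}\label{facts}
Let $\xi$ be a real log-concave random variable with standard deviation $\sigma$.
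\begin{enumerate}
\item[(i)] For $s\ge0$ we have $\Prob(\xi-\E\xi\ge s\sigma)\ge1/e-s$ and $\Prob(|\xi-\E\xi|>s\sigma)\le e^{1-s}$ \cite[Section 5]{LV}.
\item[(ii)] If $\xi\ge0$, then $\sigma\le\E\xi$ \cite{BP}.
\item[(iii)] For a density proportional to $e^{-\phi}$ on an open convex set, with $\phi\in C^2$ and $\phi''\succ0$, every linear $\psi$ satisfies $\Var\psi\le\E\langle\psi',(\phi'')^{-1}\psi'\rangle$ \cite{BL}.
\end{enumerate}
\end{lemma}

By (i), $\E|\xi-\E\xi|^j\le e\,j!\,\sigma^j$. Hence for $\sigma\le1/8$
\begin{equation}\label{mgf}
\ln\E e^{\xi}\le\E\xi+\frac{\sigma^2}2+\frac{e\sigma^3}{1-\sigma}\le\E\xi+\sigma^2.
\end{equation}

\section{Lower Bound for the Number of Calls: A Resisting Oracle}

We say that $Q$ \emph{contains a $k$-dimensional disc of radius $R$} if some $k$-dimensional subspace $F\subset E$ has an inner product $(\cdot,\cdot)$ whose norm satisfies $|x|\le\|x\|$ on $F$, and $RB_F\subset Q$, where $B_F=\{x\in F:|x|\le1\}$. For the unit Euclidean ball, $k=n$ and $R=1$. By the Hahn--Banach theorem, for $w\in F$ the functional $(w,\cdot)$ has an extension $\widehat w\in E^*$ with $\|\widehat w\|_*\le|w|$. Below, $\dist$ refers to the norm $\|\cdot\|$.

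Let $k\ge2$ and, by scaling, $M=R=1$. Fix a deterministic $\varepsilon$-admissible method with at most $q$ calls, and put $T=q+1$. We assume $T\le k^2$, since otherwise the bound of Theorem~\ref{th1} is negative and zero losses attain it. Put
$$
m=\lfloor k/2\rfloor\ge k/3,\qquad b=\lceil T/m\rceil,\qquad r=\sqrt{8\ln k/m}.
$$

The comparison point will be the end of a random walk of norm one. In a fixed direction this walk moves by only about $k^{-1/2}$, so the oracle can reject all points farther than $r$ from the convex hull of the past walk. In a new random direction the accepted points then extend by only about $rk^{-1/2}\approx1/k$. This is less than one step $T^{-1/2}$ of the walk as long as $T\ll k^2$.

\paragraph{The walk.}
Let $z_0=0$. For $t=1,\dots,T$ let $L_t$ be the span of $z_{t-1}$ and of the \emph{checkpoints} $z_b,z_{2b},\dots$ with indices less than $t$. There are at most $m-1$ checkpoints, so $\dim L_t\le m$. Choose $m$ orthonormal vectors in $F$ orthogonal to $L_t$. Let $w_t$ be their sum with independent uniform signs, divided by $\sqrt m$, and put
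$$
z_t=z_{t-1}+w_t/\sqrt T.
$$
Then $|w_t|=1$ and $|z_t|^2=t/T$, so $z_T\in Q$. Let $v\in F$ be determined by $w_1,\dots,w_{t-1}$, and let $v^\perp$ be its component orthogonal to $L_t$. Since $\cosh s\le e^{s^2/2}$,
\begin{equation}\label{subg}
\E\big[e^{(w_t,v)}\mid w_1,\dots,w_{t-1}\big]\le\exp\big(|v^\perp|^2/(2m)\big).
\end{equation}
Let $s<t$, and let $s'\ge0$ be the largest multiple of $b$ not exceeding $s$. For $u>s'$ the vector $w_u$ is orthogonal to $z_{u-1}-z_{s'}$. As $z_{s'}\in L_t$, we get
\begin{equation}\label{near}
|z_s^\perp|^2\le|z_s-z_{s'}|^2=(s-s')/T\le1/m.
\end{equation}

\paragraph{The losses and the answers.}
\emph{Stage $t$} consists of the decisions made after exactly $t-1$ calls. They all receive the loss $f_i=-\widehat w_t$. Their number $n_t\ge0$ is determined by $w_1,\dots,w_t$, and $\sum_tn_t=N$. If the method makes a $t$-th call, at a point $y_t$, put
$$
C_t=\conv\{z_0,\dots,z_t\}+rB_F.
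$$
Let $c_t$ be a point of $C_t$ nearest to $y_t$. Let $\ell_t$ be an affine minorant of $\dist(\cdot,C_t)$ with $\ell_t(y_t)=\|y_t-c_t\|$. It is $1$-Lipschitz and nonpositive on $C_t$. With $\ell_0=0$, the oracle returns the value of $g_t=\max_{s\le t}\ell_s$ at $y_t$ and the gradient of the first piece attaining it.

Let $g$ be the maximum of all the pieces constructed during the run. The sets $C_t$ increase, so for $s>t$
$$
\ell_s(y_t)\le\dist(y_t,C_s)\le\dist(y_t,C_t)=\ell_t(y_t).
$$
Hence later pieces do not change earlier answers. Also $g(0)=0$. For every outcome of the signs we therefore have a run of the method on one fixed problem \eqref{problem}.

\paragraph{The gain of the method.}
Put $H_t=\conv\{0,c_1,\dots,c_{t-1}\}$ and
$$
\widetilde g=\max\{g_{t-1},\ \dist(\cdot,H_t)\}.
$$
This functional is convex and $1$-Lipschitz, and $\widetilde g(0)=0$. For $s<t$ we have $\dist(y_s,H_t)\le\|y_s-c_s\|=\ell_s(y_s)$. So $\widetilde g\ge g_{t-1}$ with equality at $y_1,\dots,y_{t-1}$, and the first $t-1$ answers are also correct for $\widetilde g$. The method makes the same decisions in stage $t$ for the constraint $\widetilde g$. Admissibility now gives $\dist(x^i,H_t)\le\varepsilon$ for these decisions.

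Write $c_s$ as a point of $\conv\{z_0,\dots,z_s\}$ plus $rv_s$, where $v_s\in B_F$ is determined by $w_1,\dots,w_s$. Put $v_s=0$ if $s=0$ or the $s$-th call is not made. In stage $t$ we obtain
\begin{equation}\label{gain}
\langle\widehat w_t,x^i\rangle\le\varepsilon+\Gamma,\qquad
\Gamma=\max_{s<u\le T}(w_u,z_s)+r\max_{s<u\le T}(w_u,v_s).
\end{equation}
For later use we rely only on the fact that there are fewer than $k^3$ calls. Then each maximum has at most $k^5$ terms. By \eqref{subg} and \eqref{near}, the terms are subgaussian with variance parameters $1/m^2$ and $1/m$, respectively. The expected maximum of $J$ subgaussian variables with parameter $\sigma^2$ is at most $\sigma\sqrt{2\ln J}$, so
\begin{equation}\label{gamma}
\E\Gamma\le\sqrt{10\ln k}\,\Big(\frac1m+\frac r{\sqrt m}\Big)\le\frac{38.5\ln k}{k}.
\end{equation}

\paragraph{The gain of the comparison point.}
Let $u_t\in F$ represent the linear part of $\ell_t$ on $F$. Since $\ell_t\le0$ on $z_t+rB_F$,
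$$
\ell_t(z_T)\le(u_t,z_T-z_t)-r|u_t|.
$$
The vector $u_t$ is determined by $w_1,\dots,w_t$. Applying \eqref{subg} to the remaining steps gives $\Prob(\ell_t(z_T)>0)\le e^{-mr^2/2}=k^{-4}$. Thus $\Prob(g(z_T)>0)\le1/k$.

Further, $(w_t,z_T)=T^{-1/2}+(w_t,z_T-z_t)$, and the last term has zero mean given $w_1,\dots,w_t$. Therefore $\E\sum_tn_t(w_t,z_T)=N/\sqrt T$. Let $x_*=z_T$ if $g(z_T)\le0$, and $x_*=0$ otherwise. This point is always feasible. Since $|(w_t,z_T)|\le1$,
\begin{equation}\label{comp}
\E\,\frac1N\sum_tn_t(w_t,x_*)\ge\frac1{\sqrt T}-\frac1k.
\end{equation}
By \eqref{gain}--\eqref{comp}, $\E\delta\ge T^{-1/2}-40\ln k/k-\varepsilon$. One of the finitely many outcomes attains at least the mean, and this proves our first theorem.

\begin{theorem}\label{th1}
Let $Q$ contain a $k$-dimensional disc of radius $R$, where $k\ge2$. For every $N$ and every deterministic $\varepsilon$-admissible method with at most $q$ calls, there is a problem \eqref{problem} with linear losses on which
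$$
\delta+\varepsilon\ \ge\ MR\left(\frac1{\sqrt{q+1}}-\frac{40\ln k}{k}\right).
$$
\end{theorem}

\begin{remark}
The proof allows the method to know that $0$ is feasible, to see the whole of $f_i$ after $x^i$, and to make calls outside $Q$. The constraint is a system of at most $q$ linear inequalities, and the oracle reports a most violated one.
\end{remark}

\section{Lower Bound for the Case of a Long Horizon}

When $N$ is much larger than $k$, the construction can be repeated. Each repetition gets a larger weight, so that the negative regret from the earlier ones does not matter.

Let $Q$ contain a $2k$-dimensional disc, and scale so that $M=R=2$. In its subspace take orthonormal vectors $e_1,\dots,e_\nu$, where $\nu\le\min\{k,N\}$, and a $k$-dimensional subspace $F$ orthogonal to them. Suppose that the method makes fewer than $\nu T$ calls and that
$$
\Delta=T^{-1/2}-40\ln k/k-2\varepsilon>0.
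$$
Then $T\le k^2$, $\nu T\le k^3$, $r\le1$ and $2\varepsilon\le1$. Put $\theta=\Delta/20$ and $N'=\lfloor N/\nu\rfloor$.

At \emph{level} $j=1,\dots,\nu$ we start a new walk in $F$, count the stages anew, and use the losses $-\theta^{\nu-j}(\widehat e_j+\widehat w_t)$. The oracle keeps all earlier pieces. In the definition of $C_t$ it uses the convex hull of $0,e_1,\dots,e_\nu$ and of all points $e_{j'}+z$, where $z$ has been visited so far by the walk of level $j'\le j$. As before, $rB_F$ is added to this hull. These sets increase, so the answers remain consistent.

If for some outcome the method makes $T$ calls at level $j$ before it completes $N'$ decisions, we fix this outcome and pass to the next level after the $T$-th call. This cannot happen $\nu$ times. So we reach a level $j$ at which, for all outcomes, $N'$ decisions are made with at most $T-1$ calls. After these decisions we keep $g$ fixed and use zero losses.

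Include the points $c_s$ of all earlier calls in $H_t$, and their vectors $v_s$ in $\Gamma$. For $j'\ne j$ and $z\in B_F$ we have $(e_j+w_t,e_{j'}+z)\le1$. Hence \eqref{gain} becomes
\begin{equation}\label{gain2}
\langle\widehat e_j+\widehat w_t,x^i\rangle\le2\varepsilon+1+\Gamma,
\end{equation}
and \eqref{gamma} still holds. Every piece from an earlier level is nonpositive on $e_j+rB_F$. So the same union bound, over fewer than $k^3$ pieces, shows that $e_j+z_T$ is feasible with probability at least $1-1/k$. When it is not, we compare with the feasible point $e_j$. As in \eqref{comp}, for some outcome the regret at level $j$ is at least $N'\theta^{\nu-j}\Delta$.

At an earlier level the right side of \eqref{gain2} is at most $4$, because $\Gamma\le1+r$. The unweighted gain of the comparison point there is at least $-1$. The total regret is therefore at least
$$
N'\theta^{\nu-j}\Big(\Delta-\frac{5\theta}{1-\theta}\Big)\ge10N'\theta^\nu\ge\frac{5N\theta^\nu}{\nu}.
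$$
Returning to the original scale, we obtain the next statement.

\begin{theorem}\label{th2}
Let $Q$ contain a $2k$-dimensional disc of radius $R$, where $k\ge2$. Let $\nu\le\min\{k,N\}$ and $T$ be positive integers with
$$
\Delta=\frac1{\sqrt T}-\frac{40\ln k}k-\frac{8\varepsilon}{MR}>0.
$$
Then every deterministic $\varepsilon$-admissible method with fewer than $\nu T$ calls has $\delta\ge MR\,\nu^{-1}(\Delta/20)^\nu$ on some problem.
\end{theorem}

\section{The Case of Large Dimension: Restarted Mirror Descent}

In this section and the next one we scale so that $M=\Theta_0=1$, and take $N\ge2$ and $\varepsilon=N^{-1/2}$. Let $x_*$ be a solution of \eqref{problem}, and put $a_i=\nabla f_i(x^i)$.

For large $n$ a simple change to the non-adaptive algorithm of \cite{TSGA} is enough. We reduce the weight of the losses as violations accumulate, in the spirit of the exponential weighting in \cite{SV}.

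\begin{algorithm}
\caption{Restarted Switching Mirror Descent}\label{alg1}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots$}
\STATE $y:=\arg\min_Qd$; \ $h_j:=2^{-j}\varepsilon$;
\REPEAT
\STATE make a call at $y$;
\IF{$g(y)\le\varepsilon$}
\STATE output $y$ as the next decision $x^i$; stop if $i=N$;
\STATE $y:=\mathrm{Mirr}_y(h_ja_i)$;
\ELSE
\STATE $y:=\mathrm{Mirr}_y(\varepsilon\nabla g(y))$;
\ENDIF
\UNTIL{run $j$ has made $9N$ non-productive steps}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $J_j$ be the number of non-productive steps of run $j$, and let $\mathcal R_j$ be the sum of $\langle a_i,x^i-x_*\rangle$ over its decisions. Summation of \eqref{md} gives
$$
h_j\mathcal R_j+\frac{J_j}{2N}\le1+\frac{Nh_j^2}2\le\frac32.
$$
So $\mathcal R_j\le3/(2h_j)$ for every run, and $\mathcal R_j\le-3/h_j=-3/(2h_{j+1})$ for a completed run. The last completed run compensates for the final one, and hence $\sum_j\mathcal R_j\le\frac32\sqrt N$. Since $\mathcal R_j\ge-3N$, a completed run has $2^j\le\sqrt N$. In the original scale this reads as follows.

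\begin{lemma}\label{restart}
For $\varepsilon=M\Theta_0/\sqrt N$, Algorithm~\ref{alg1} is $\varepsilon$-admissible, has $\delta\le\frac32\varepsilon$, and makes $O(N\ln N)$ calls.
\end{lemma}

\section{The Case of Small Dimension: A Method with $O(n^2\ln N)$ Calls}

Put $\beta=1/320$, $\Lambda=n\ln N$ and $h=\Lambda/\sqrt N$. Assume for now that
\begin{equation}\label{regime}
2n\ln N\le\beta^2N.
\end{equation}
The method keeps a closed convex set $P\subset Q$ which contains $\{x\in Q:g(x)\le\varepsilon\}$, and so has non-empty interior. It also keeps the function
$$
\Phi(x)=\sqrt N\,d(x)+\sum_i\langle a_i,x-x^i\rangle,
$$
where the sum is over the decisions made so far. Our potential is
$$
W=\int_0^h\!\!\int_Pt^{n+2}e^{-t\Phi(x)}\,dx\,dt.
$$
Let $(\tau,X)$ have the density proportional to this integrand. Define
$$
\bar\tau=\E\tau,\qquad\mu=\E[\tau X]/\bar\tau,\qquad Z=\tau(X-\mu),
$$
so that $\E Z=0$. For $a\in E^*$ put $\Sigma a=\E[\langle a,Z\rangle Z]$ and $|a|_\Sigma^2=\langle a,\Sigma a\rangle$. This is a Euclidean norm on $E^*$. Let $\mathcal E=\{\Sigma a/\bar\tau:|a|_\Sigma\le1\}$.

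\begin{lemma}\label{geom}
The pair $(\tau,\tau X)$ is log-concave, and the following holds.
\begin{enumerate}
\item[(a)] $|a|_\Sigma^2\le2\Lambda\|a\|_*^2/N$ for all $a\in E^*$.
\item[(b)] If $y\in\mu+\frac1{10}\mathcal E$ and $a\ne0$, then $\Prob(\langle a,X-y\rangle\ge0)\ge\frac14$. In particular, $y\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $(\tau,\tau X)$ at $(t,u)$ is proportional to $e^{-\phi}$, where $\phi=t\Phi(u/t)-2\ln t$, on the convex set $\{0<t\le h,\ u/t\in P\}$. The perspective of a convex function is convex, so $\phi$ is convex.

(a) First let $d\in C^2$. At $u=tx$ the second derivative of $\phi$ in a direction $(\alpha,v)$ is at least
$$
\frac{\sqrt N}{t}\|v-\alpha x\|^2+\frac{2\alpha^2}{t^2}.
$$
The derivative of $\psi=\langle a,u-t\mu\rangle$ in this direction is $\langle a,v-\alpha x\rangle+\alpha\langle a,x-\mu\rangle$. By the Cauchy--Schwarz inequality,
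$$
\langle\psi',(\phi'')^{-1}\psi'\rangle\le\frac{t\|a\|_*^2}{\sqrt N}+\frac{t^2\langle a,x-\mu\rangle^2}2.
$$
Lemma~\ref{facts}(iii) gives $|a|_\Sigma^2\le\Lambda\|a\|_*^2/N+\frac12|a|_\Sigma^2$, which is (a). In the general case, mollify $d$ on compact convex subsets of the interior of $P$. This preserves strong convexity, and the moments converge.

(b) The variable $\xi=\tau\langle a,X-y\rangle=\langle a,Z\rangle-\tau\langle a,y-\mu\rangle$ is log-concave. We have $|\E\xi|=\bar\tau|\langle a,y-\mu\rangle|\le|a|_\Sigma/10$. By Lemma~\ref{facts}(ii) for $\tau$, the standard deviation of $\xi$ is at least $\frac9{10}|a|_\Sigma$. Now Lemma~\ref{facts}(i) gives $\Prob(\xi\ge0)\ge1/e-1/9>1/4$. So no hyperplane strictly separates $y$ from $P$. \qed
\end{proof}

The method works in \emph{epochs}. The quantities $\bar\tau,\mu,\Sigma$ are computed at the start of an epoch and stay fixed during it. To \emph{test} a point $y$ means to make a call at $y$ and, if $g(y)>\varepsilon$, to replace $P$ by
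$$
P\cap\{x:\langle\nabla g(y),x-y\rangle\le0\}
$$
and end the epoch at once. Such a cut keeps all points with $g\le\varepsilon$. Its normal is non-zero, because a feasible point exists.

\begin{algorithm}
\caption{Constrained Online Optimization with Rare Calls}\label{alg2}
\begin{algorithmic}[1]
\STATE $P:=Q$; \ $\Phi:=\sqrt N\,d$;
\FOR{each epoch}
\STATE compute $\bar\tau,\mu,\Sigma$ and a $|\cdot|_\Sigma$-orthonormal basis $b_1,\dots,b_n$ of $E^*$;
\STATE $A:=0$, $D:=0$ (vectors); \ $H:=0$, $U:=0$ (numbers);
\STATE test the $2n$ points $\mu\pm\Sigma b_j/(10\bar\tau)$;\label{cross}
\LOOP
\STATE output the next decision $x^i:=\mu-8\Sigma(A+D)/\bar\tau$;
\STATE update $\Phi$; \ $A:=A+a_i$; \ $D:=D+a_i$; \ $U:=U+|a_i|_\Sigma^2$;
\STATE stop if $i=N$;
\IF{$|A|_\Sigma^2+|D|_\Sigma^2+H+U\ge\beta^2$}
\STATE end the epoch;\label{endline}
\ELSIF{$|D|_\Sigma>\beta/\sqrt n$}
\STATE $H:=H+|D|_\Sigma^2$; \ $D:=0$; \ test $\mu-16\Sigma A/\bar\tau$;\label{refresh}
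\ENDIF
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $A$ is the sum of the subgradients since the start of the epoch, and $D$ is their sum since the last call. The term with $D$ in $x^i$ is the extrapolation mentioned in the Introduction. Write $G=|A|_\Sigma^2+|D|_\Sigma^2+H$.

\paragraph{Admissibility and the calls in one epoch.}
In line~\ref{refresh} we have $|A|_\Sigma<\beta$. Hence all tested points lie in $\mu+\frac1{10}\mathcal E\subset Q$. The convex hull of the points in line~\ref{cross} contains $\mu+\mathcal E/(10\sqrt n)$. The decision $x^i$ is the midpoint of
$$
\mu-16\Sigma(A-D)/\bar\tau\qquad\text{and}\qquad\mu-32\Sigma D/\bar\tau.
$$
The first point is either $\mu$ or the last point tested in line~\ref{refresh}. The second lies in $\mu+\mathcal E/(10\sqrt n)$, since $|D|_\Sigma\le\beta/\sqrt n$. So $x^i$ is a convex combination of points that passed their tests. Therefore $x^i\in Q$ and $g(x^i)\le\varepsilon$.

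Line~\ref{refresh} adds more than $\beta^2/n$ to $H$ and leaves $H<\beta^2$. Thus an epoch contains at most $3n$ calls, and at most one of them is non-productive. It remains to bound the number of epochs and the regret.

\paragraph{The potential in one epoch.}
By Lemma~\ref{geom}(a) and \eqref{regime}, $|a_i|_\Sigma\le\beta$. Before each decision $G+U<\beta^2$, so at all times $|A|_\Sigma\le2\beta$ and $G+U\le8\beta^2$. With $A,D$ taken before the update,
$$
-\bar\tau\langle a_i,x^i-\mu\rangle=4\big(|A+a_i|_\Sigma^2-|A|_\Sigma^2\big)+4\big(|D+a_i|_\Sigma^2-|D|_\Sigma^2\big)-8|a_i|_\Sigma^2.
$$
Line~\ref{refresh} does not change $G$. From now on let $A,G,U$ denote the values at the end of the epoch. By summation, the epoch adds to $\Phi(x)$ the function
$$
\langle A,x-\mu\rangle+s/\bar\tau,\qquad s=4G-8U.
$$
If there is no cut, $W$ is therefore multiplied by $\E e^\zeta$, where
$$
\zeta=-\langle A,Z\rangle-s\tau/\bar\tau
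$$
and the expectation refers to the start of the epoch. The variable $\zeta$ is log-concave with mean $-s$. Note that $|s|\le8(G+U)\le64\beta^2$, and so $2s^2\le G+U$. Both $\E|\zeta|$ and, by Lemma~\ref{facts}(ii), the standard deviation of $\zeta$ are at most $|A|_\Sigma+|s|\le1/8$. Now \eqref{mgf} gives
\begin{equation}\label{tilt}
\ln\E e^\zeta\le-s+2|A|_\Sigma^2+2s^2\le-G+9U.
\end{equation}

If the epoch ends in line~\ref{endline}, then $G\ge\beta^2-U$, and $\ln W$ increases by at most $10U-\beta^2$. Suppose that it ends with a cut, and let $\mathcal C$ be the event that $X$ is cut off. By Lemma~\ref{geom}(b),
$$
\E[e^\zeta\mathbf 1_{\mathcal C}]\ge\Prob(\mathcal C)-\E|\zeta|\ge\tfrac18.
$$
Since $\E e^\zeta\le2$ by \eqref{tilt}, $W$ is multiplied by at most $\frac{15}{16}\E e^\zeta$. Again $\ln W$ increases by at most $10U-\beta^2$. In the final epoch, which stops at the $N$-th decision, the increase is at most $10U$.

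By Lemma~\ref{geom}(a), the values $U$ of all epochs sum to at most $2\Lambda$. Initially $W\le\overline W:=h^{n+3}\vol(Q)/(n+3)$. Hence, at the end of any epoch,
\begin{equation}\label{upperW}
\ln(W/\overline W)\le20\Lambda-\beta^2K,
\end{equation}
where $K$ counts the epochs that have ended in line~\ref{endline} or with a cut.

\paragraph{The number of epochs and the regret.}
Let $Q'=x_*+(Q-x_*)/(3N)$. Its points are within distance $1/N\le\varepsilon$ of $x_*$, so $Q'\subset P$. Also $\vol(Q')\ge e^{-2\Lambda}\vol(Q)$. Let $\mathcal R=\sum_i\langle a_i,x^i-x_*\rangle\ge-3N$, with the sum over the decisions made so far. On $Q'$ we have
$$
\Phi\le\sqrt N+1-\mathcal R\le5N.
$$
Restricting the integral $W$ to $x\in Q'$ and $t\le h/\sqrt N$, we find
$$
\ln(W/\overline W)\ge-2\Lambda-\tfrac{n+3}2\ln N-5\Lambda\ge-9\Lambda.
$$
By \eqref{upperW}, $K\le29\Lambda/\beta^2$. So the method stops after $O(n\ln N)$ epochs.

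Suppose that $\mathcal R>\sqrt N+1$ at the end. Restricting the integral to $x\in Q'$ and $t\ge h/2$ gives
$$
\ln(W/\overline W)\ge-2\Lambda-\ln2+\tfrac h2\big(\mathcal R-\sqrt N-1\big).
$$
By \eqref{upperW}, $\mathcal R\le\sqrt N+1+46\Lambda/h\le48\sqrt N$. By convexity, $N\delta\le\mathcal R$.

Finally, if \eqref{regime} fails, then $n^2>\beta^4N^2/(4\ln^2N)\ge\beta^4N/4$, and we use Lemma~\ref{restart}. We also use that lemma whenever $N\le n^2$. Together these cases prove the upper bound.

\begin{theorem}\label{th3}
For every bounded prox-structure, $N\ge2$ and $\varepsilon=M\Theta_0/\sqrt N$, there is a deterministic $\varepsilon$-admissible method with $\delta\le48\varepsilon$ that makes
$$
O\big(\min\{N,n^2\}\ln N\big)
$$
calls. Under \eqref{regime}, Algorithm~\ref{alg2} attains this accuracy with $O(n^2\ln N)$ calls, of which $O(n\ln N)$ are non-productive. All constants are absolute.
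\end{theorem}

\begin{remark}
Let $2\le B\le N$. Keep each decision for $\lceil N/B\rceil$ rounds and give the averaged losses, padded with zeros, to the method with horizon $B$. The violation and the average regret are then $O(M\Theta_0/\sqrt B)$, with $O(\min\{B,n^2\}\ln B)$ calls. So on the Euclidean ball the term $(q+1)^{-1/2}$ in Theorem~\ref{th1} is sharp for $q\le N$, up to a logarithmic factor.
\end{remark}

\section{The Case of Standard Prox-Structures}

Let $Q$ be the unit $\ell_p$-ball with the $\ell_p$-norm, where $1\le p\le2$, or the unit simplex $S_n(1)$ with the $\ell_1$-norm. The standard prox-structures have $\Theta_0^2=O(\ln n)$, and for the Euclidean ball we take $\Theta_0=1$. Fix $C_1\ge48$ and put $\varepsilon=M\Theta_0/\sqrt N$. Let $q_*$ be the least worst-case number of calls of a deterministic $\varepsilon$-admissible method that guarantees $\delta\le C_1\varepsilon$.

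By \cite{FLM}, for $1\le p\le2$ the space $\ell_p^n$ has a subspace of dimension at least $c'n$ with a Euclidean norm satisfying $|x|\le\|x\|_p\le2|x|$, where $c'>0$ is absolute. So Theorem~\ref{th1} applies to the $\ell_p$-balls with $R=1/2$. Bounded values of $n$ are absorbed in the constants.

For the simplex, put $n'=\lfloor n/2\rfloor$. The linear map $x\mapsto(x_j-x_{j+n'})_{j\le n'}$ is $1$-Lipschitz and maps $S_n(1)$ onto the unit ball of $\ell_1^{n'}$. Composing the functionals with it turns a method for the simplex into a method for this ball with the same guarantees. The lower bound therefore holds for the simplex too.

For the Euclidean ball with large $n$ and $n^6\le N\le e^n$, apply Theorem~\ref{th2} with
$$
k=\lfloor n/2\rfloor,\qquad T=\Big\lfloor\Big(\frac{k}{80\ln k}\Big)^2\Big\rfloor,\qquad\nu=\Big\lfloor\frac{\ln N}{6\ln n}\Big\rfloor.
$$
Then $\Delta\ge20/n$, and fewer than $\nu T$ calls give $\delta\ge Mn^{-2\nu}\ge MN^{-1/3}>C_1\varepsilon$. Combining these bounds with Theorem~\ref{th3}, we obtain \eqref{main} and its extensions.

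\begin{corollary}
For these sets and $n,N\ge2$,
$$
c\min\Big\{\frac N{\Theta_0^2},\frac{n^2}{\ln^2n}\Big\}\le q_*+1\le C\min\{N,n^2\}\ln N.
$$
For the Euclidean ball with $n\ge n_0$ and $n^6\le N\le e^n$,
$$
\frac{c\,n^2\ln N}{\ln^3n}\le q_*\le Cn^2\ln N.
$$
Here $C$ is absolute, and $c>0$ and $n_0$ depend only on $C_1$.
\end{corollary}

\begin{remark}
For $N=n^2$ and large $n$, nearly $N$ calls are necessary, while $O(\sqrt N\ln N)$ non-productive calls suffice. In this range the main cost is the confirmation of feasible points, which a count of non-productive steps does not show.
\end{remark}

\begin{remark}
Algorithm~\ref{alg2} uses exact moments of log-concave distributions, and we make no claim about its arithmetic cost. The lower bounds use determinism, because the problem is built from the calls of the method. We leave open whether a randomized method can do better on problems fixed in advance.
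\end{remark}

\begin{thebibliography}{30}

\bibitem{ABRT} Abernethy, J., Bartlett, P.L., Rakhlin, A., Tewari, A.: Optimal strategies and minimax lower bounds for online convex games. In: COLT (2008).

\bibitem{Ag} Aggarwal, V.: Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254 (2026).

\bibitem{BF} B\'ar\'any, I., F\"uredi, Z.: Computing the volume is difficult. Discrete Comput. Geom. 2, pp. 319--326 (1987).

\bibitem{BP} Barlow, R.E., Proschan, F.: Mathematical Theory of Reliability. Wiley, New York (1965).

\bibitem{BL} Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, pp. 366--389 (1976).

\bibitem{BE} Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. In: COLT (2015).

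\bibitem{BKLLS} Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: SODA (2020).

\bibitem{CYLK} Chen, L., Yu, Q., Lawrence, H., Karbasi, A.: Minimax regret of switching-constrained online convex optimization: no phase transition. arXiv:1910.10873 (2019).

\bibitem{FLM} Figiel, T., Lindenstrauss, J., Milman, V.D.: The dimension of almost spherical sections of convex bodies. Acta Math. 139, pp. 53--94 (1977).

\bibitem{GK} Garber, D., Kretzu, B.: New projection-free algorithms for online convex optimization with adaptive regret guarantees. In: COLT (2022).

\bibitem{Gu} G\"uler, O.: Barrier functions in interior point methods. Math. Oper. Res. 21, pp. 860--885 (1996).

\bibitem{HA} Hutchinson, S., Alizadeh, M.: Constrained online convex optimization with Polyak feasibility steps. arXiv:2502.13112 (2025).

\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, pp. 307--358 (2007).

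\bibitem{Mh} Mhammedi, Z.: Online convex optimization with a separation oracle. In: COLT (2025).

\bibitem{NY} Nemirovsky, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).

\bibitem{SV} Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. In: NeurIPS (2024).

\bibitem{Si} Sinha, M.: Lower bounds for linear-oracle online learning. arXiv:2609.38375 (2026).

\bibitem{TSGA} Titov, A.A., Stonyakin, F.S., Gasnikov, A.V., Alkousa, M.S.: Mirror descent and constrained online optimization problems. arXiv:1809.08329 (2018).

\bibitem{WGKT} Weibel, J., Gaillard, P., Koolen, W., Taylor, A.: An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845 (2026).

\end{thebibliography}
\end{document}
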